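# The storage cost of downdating truncated higher-order singular value decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much must be stored to update and downdate a truncated higher-order singular value decomposition when the data are read only once. A tensor of fixed order $N\ge3$ is built from at most $T$ slices, appended along any modes. At most $f$ slices are deleted, also along any modes, without being shown again. Given $T$ and $f$, a deterministic algorithm in exact arithmetic stays within a factor $(1+2\varepsilon)\sqrt N$ of the best approximation error of the current tensor. For fixed rank and $\varepsilon$, it stores $O(Tf^{N-1})$ numbers, up to powers of $\log T$. Conversely, when $T/f$ is large enough, every algorithm with a finite error ratio needs $\Omega(Tf^{N-1})$ bits. For deterministic $(1+\varepsilon)$-approximation and sufficiently large $T$, we also determine the dependence on the rank, the accuracy and the number of modes in which deletions occur, up to logarithmic factors and the word length.

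**Keywords** SVD downdating · Incremental algorithm · Truncated higher-order singular value decomposition · Storage lower bound

**Mathematics Subject Classification** 15A69 · 65F55 · 65Y20 · 68W27

## 1 Introduction

A large multidimensional data set is often kept only as a low-rank tensor decomposition [13]. A standard choice is the truncated higher-order singular value decomposition (HOSVD). Its two usual forms, the T-HOSVD [7] and the ST-HOSVD [18], approximate a tensor of order $N$ within a factor $\sqrt N$ of the smallest error possible at the given multilinear rank.

The data may change after they have been compressed. Time steps, sensors or subjects are added, and others are later found faulty or withdrawn. Adding a slice calls for *updating* the decomposition, and removing one calls for *downdating* it. The second task conflicts with truncation. Consider a diagonal tensor with diagonal entries 2 and 1. Truncation to rank one keeps the first entry. If its slice is then deleted, the remaining tensor has rank one, but nothing of it has been kept. An algorithm must therefore store more than the decomposition. The question is how much more.

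Updating and downdating formulas for the matrix SVD are classical [3, 10], and they were applied to the HOSVD in [14]. Zeng, Ng and Jiang [20] developed the algorithms iT-HOSVD and iST-HOSVD, which update both the factors and the core without the old data. Their slices arrive along one mode, and their error bounds involve residuals accumulated during the run. They leave the combination of adding and deleting slices as future work. That problem is the subject of this paper.

Several other methods are related. The streaming ST-HOSVD of [6] controls the error relative to the norm of the data, with ranks that may grow. Growth in all modes is considered in [19], without a quasi-optimality bound. Frequent Directions [9] gives deterministic relative error bounds for a matrix that only gains rows. The randomized Tucker sketch [17] is linear, so it can remove a slice, but only if that slice is supplied again. To our knowledge, no earlier method retains the batch accuracy under deletions using compressed data alone.

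Let at most $T$ slices be appended along arbitrary modes, and let at most $f\ge1$ slices be deleted along $d$ designated modes. Let $R$ be the largest component of the truncation rank, and put

$$
\Gamma(f,\varepsilon)=f^{d_1}\frac{R}{\varepsilon^2}+f^{d_2},\qquad d_1=\min(d,N-2),\quad d_2=\min(d,N-1).\tag{1}
$$

The order $N\ge3$ is fixed, and $\tilde O$ hides powers of $\log T$. The contributions are as follows.

1. We give a deterministic algorithm that stores $\tilde O\big((T+(R/\varepsilon^2)^{N-1})\,\Gamma(f,\varepsilon)\big)$ numbers. After every operation, these numbers determine a $(1+\varepsilon)$-optimal approximation of the current tensor. No assumption is made on the data.
2. If $f$ is replaced by $f/\varepsilon$ in the storage bound, an ordinary ST-HOSVD of the stored tensor is $(1+2\varepsilon)\sqrt N$-optimal.
3. For equal ranks and $T\ge C(f+R/\varepsilon^2)$, every deterministic $(1+\varepsilon)$-optimal algorithm needs $\Omega(T\,\Gamma(f,\varepsilon))$ bits. Even randomized algorithms with an arbitrary finite error ratio need $\Omega(T\,\Gamma(f,1))$ bits.

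Items 1 and 3 agree, up to logarithmic factors and the word length, when also $T\ge(R/\varepsilon^2)^{N-1}$. Thus $f$ deletions multiply the storage by about $f$ if they occur in one mode. For fixed rank and accuracy, they multiply it by about $f^{N-1}$ if they may occur in all modes.

The construction borrows several ideas. Lowering leverage scores by reweighting a few rows is due to Cohen et al. [4]. We use ridge scores [5] and reweight all modes together. Subspace approximation with outliers is studied in [2, 11], and deletion-robust summaries for submodular functions in [16]. Measuring an error by its correlation with simple test objects goes back to [8], and the merging schedule is that of [1]. The main new ingredient is a compression step that remains accurate, and almost nonexpansive, after any $f$ slices are removed.

Section 2 fixes the notation and the problem. Section 3 presents the algorithm and its costs. The error is analyzed in Sect. 4, and the lower bounds are proved in Sect. 5. Section 6 contains concluding remarks.

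## 2 Preliminaries

### 2.1 Notation and definitions

Matrices are written as $\mathbf A$ and tensors as $\mathcal A$. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and the spectral norm is $\|\cdot\|_2$. The mode-$n$ unfolding of $\mathcal A$ is $\mathbf A_{(n)}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $N$.

A tensor is defined on a *box*, that is, a product of $N$ finite index sets called its *sides*. Indices of different modes are regarded as distinct. *Slice $i$* consists of the entries that have $i$ among their indices. A nonempty box with at most one side of length greater than one is a *fiber*. For a set $S$ of indices, the orthogonal projection $\Pi_S$ sets the slices $i\in S$ to zero.

We write $\mathbb M_r$ for the set of tensors whose $N$ unfoldings all have rank at most $r$. Membership is preserved by $\Pi_S$, by restriction to a box and by extension with zeros. Moreover, $\mathbb M_r+\mathbb M_s\subseteq\mathbb M_{r+s}$. For a matrix $\mathbf M$, put

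$$
t_r(\mathbf M)^2=\sum_{j>r}\sigma_j(\mathbf M)^2 .
$$

Singular values do not increase when rows or columns are removed, or multiplied by numbers in $[0,1]$.

### 2.2 T-HOSVD and ST-HOSVD

Fix the truncation rank $(R_1,\dots,R_N)$, and let $R=\max_nR_n$. Let $\operatorname{opt}(\mathcal A)$ be the least distance from $\mathcal A$ to a tensor of at most this multilinear rank.

The T-HOSVD of $\mathcal A$ is $P_1\cdots P_N\mathcal A$, where $P_n$ projects the mode-$n$ fibers onto $R_n$ dominant left singular vectors of $\mathbf A_{(n)}$. If the side is shorter than $R_n$, then $P_n$ is the identity. The ST-HOSVD computes each projection from the tensor already truncated in the earlier modes. For either result $\bar{\mathcal A}$, we have [18, Corollary 5.2 and Theorem 6.5]

$$
\|\mathcal A-\bar{\mathcal A}\|^2\le\sum_{n=1}^N t_{R_n}(\mathbf A_{(n)})^2\le N\operatorname{opt}(\mathcal A)^2.\tag{2}
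$$

### 2.3 Updating and downdating

The integers $T\ge2$ and $f\ge1$, and a set of $d$ *deletable* modes, are given in advance. The case $d=0$ means that nothing is deleted. Starting from empty sides, two operations occur in any order.

- An *append* adds an index to any side and reveals the new slice. There are at most $T$ appends.
- A *deletion* names an index of a deletable mode and removes its slice. No entries are revealed. There are at most $f$ deletions.

An initial tensor is entered by appends, the first of which have empty slices. By *storage* we mean everything retained between operations.

Let $B_t$ be the box of all indices created by the first $t$ appends, including deleted ones. The *history tensor* $\mathcal H$ on $B_t$ contains the revealed entries and is zero elsewhere. If $F$ is the set of deleted indices, the current tensor $\mathcal A$, extended with zeros, is $\Pi_F\mathcal H$.

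### 2.4 A weak tensor norm

Define

$$
\|\mathcal E\|_{[r]}=\max\{\langle\mathcal E,\mathcal V\rangle:\ \mathcal V\in\mathbb M_r,\ \|\mathcal V\|\le1\}.
$$

This norm is not increased by $\Pi_S$. A matrix of rank at most $r$ has nuclear norm at most $\sqrt r$ times its Frobenius norm, so

$$
\|\mathcal E\|_{[r]}\le\sqrt r\,\|\mathbf E_{(n)}\|_2,\qquad n=1,\dots,N.\tag{3}
$$

If the tensors $\mathcal E_j$ are supported on disjoint boxes, then

$$
\Big\|\sum_j\mathcal E_j\Big\|_{[r]}^2\le\sum_j\|\mathcal E_j\|_{[r]}^2.\tag{4}
$$

To see this, restrict $\mathcal V$ to each box and apply the Cauchy–Schwarz inequality.

## 3 Incremental algorithms

We split a tensor into a few exceptional slices and a remaining box. The remaining box is so close to low rank that truncating it is harmless, whichever slices are deleted later. The exceptional slices are treated recursively.

### 3.1 Finding the exceptional slices

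Let $\mathcal X$ be a tensor on a box. An index is *active* if its mode is deletable and its side has length greater than one. Define

$$
\rho(\mathcal X)=\min_F\ \min_{\mathcal W\in\mathbb M_R}\|\Pi_F(\mathcal X-\mathcal W)\|,\tag{5}
$$

where $F$ ranges over the sets of at most $f$ active indices. We reach this error level without enumerating the sets $F$, at the price of constant factors in $f$ and $R$.

Fix a mode $n$ and a number $\lambda>0$. For a matrix $\mathbf M$, put

$$
D(\mathbf M)=\sum_j\frac{\sigma_j(\mathbf M)^2}{\sigma_j(\mathbf M)^2+\lambda}.
$$

The *row scores* and *column scores* of $\mathbf M$ are the diagonal entries of

$$
\mathbf I-\lambda(\mathbf M\mathbf M^\top+\lambda\mathbf I)^{-1}
\quad\text{and}\quad
\mathbf I-\lambda(\mathbf M^\top\mathbf M+\lambda\mathbf I)^{-1},
$$

respectively. Each family is nonnegative and sums to $D(\mathbf M)$. The score of a column $\mathbf c$ also equals $\mathbf c^\top(\mathbf M\mathbf M^\top+\lambda\mathbf I)^{-1}\mathbf c$. Hence removing columns cannot lower the scores of the other columns, and cannot raise the row scores. The same holds with rows and columns exchanged.

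Give each index $i$ a weight $w_i\in(0,1]$. Multiply every slice $i$ of $\mathcal X$ by $\sqrt{w_i}$, and let $\mathbf M$ be the mode-$n$ unfolding of the result. If $i$ belongs to mode $n$, let $\tau_i$ be the score of row $i$. Otherwise, let $\tau_i$ be the sum of the scores of the columns in slice $i$. Then

$$
\sum_i\tau_i=N\,D(\mathbf M).\tag{6}
$$

**Algorithm 1:** $\mathrm{Search}(\mathcal X,n)$

1. If $\mathcal X=0$, return $\emptyset$. Set $\theta=R/f$ and $\lambda=\|\mathcal X\|^2/R$.
2. Set all weights to 1. While possible, make one of the following moves at an active index $i$, and recompute the scores:
   - if $\tau_i>3\theta$, halve $w_i$;
   - if $\tau_i<\theta/2$ and $w_i<1$, double $w_i$.
3. If $D(\mathbf M)>5R$, return the set $S$ of the previous pass.
4. Set $S=\{i:w_i<1\}$. If $t_{10R}((\Pi_S\mathcal X)_{(n)})=0$, return $S$.
5. Halve $\lambda$ and go to step 2.

**Lemma 1** *Algorithm 1 terminates and returns a set $S$ of active indices with*

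$$
|S|\le10Nf,\qquad t_{10R}\big((\Pi_S\mathcal X)_{(n)}\big)^2\le20\,\rho(\mathcal X)^2 .
$$

*Proof* Write $\rho=\rho(\mathcal X)$, and assume $\mathcal X\ne0$.

First, we show that step 2 terminates. Consider

$$
\Psi=\ln\det(\mathbf I+\mathbf M\mathbf M^\top/\lambda)+\theta\sum_i\log_2(1/w_i)\ \ge0 .
$$

Suppose that slice $i$ consists of the columns $\mathbf C$. Multiplying $w_i$ by $c>0$ multiplies the determinant by

$$
\det\big(\mathbf I+(c-1)\mathbf C^\top(\mathbf M\mathbf M^\top+\lambda\mathbf I)^{-1}\mathbf C\big)\le\exp\big((c-1)\tau_i\big).
$$

By transposition, the same bound holds for a row. A halving therefore changes $\Psi$ by at most $\theta-\tau_i/2$, and a doubling changes it by at most $\tau_i-\theta$. Every move lowers $\Psi$ by at least $\theta/2$, so step 2 ends. At its end,

$$
\tau_i\le3\theta\ \text{ for active } i,\qquad \tau_i\ge\theta/2\ \text{ if } w_i<1.\tag{7}
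$$

Second, we show that step 3 can return only if $\lambda<\rho^2/R$. Let $F$ attain the minimum in (5). Obtain $\mathbf M'$ from $\mathbf M$ by removing the rows indexed by $F$. Obtain $\mathbf M''$ from $\mathbf M'$ by removing the columns that lie in slices of $F$ of the other modes. The monotonicity of the scores gives

$$
D(\mathbf M)\le D(\mathbf M')+\sum_{i\in F\text{ in mode }n}\tau_i,\qquad
D(\mathbf M')\le D(\mathbf M'')+\sum_{i\in F\text{ in other modes}}\tau_i .
$$

The weights are at most 1, so $t_R(\mathbf M'')\le\rho$ and $D(\mathbf M'')\le R+\rho^2/\lambda$. By (7),

$$
D(\mathbf M)\le R+\rho^2/\lambda+3\theta f=4R+\rho^2/\lambda .
$$

This proves the claim. Since $\rho\le\|\mathcal X\|$, the first pass always reaches step 4.

Third, consider a pass that reaches step 4. By (6) and (7), $|S|\theta/2\le5NR$, so $|S|\le10Nf$. Apart from zero rows and columns, $\mathbf M_0=(\Pi_S\mathcal X)_{(n)}$ is a submatrix of $\mathbf M$. Thus $D(\mathbf M_0)\le5R$, and at most $10R$ singular values of $\mathbf M_0$ have $\sigma^2>\lambda$. The others satisfy $\sigma^2\le2\lambda\sigma^2/(\sigma^2+\lambda)$. Consequently,

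$$
t_{10R}(\mathbf M_0)^2\le10R\lambda.\tag{8}
$$

There are finitely many sets $S$, so (8) forces a zero tail once $\lambda$ is small. The algorithm therefore terminates. A return in step 4 clearly satisfies the lemma. If the return is in step 3, the previous pass had $\lambda<2\rho^2/R$, and (8) gives the bound. □

### 3.2 Compressing a box

Choose $0<\varepsilon\le\gamma\le1$, and set

$$
L=\lceil\log_2T\rceil,\qquad m=N^2L,\qquad \alpha=\frac{\varepsilon}{4m},\qquad\beta=\frac{\gamma}{2m},
$$

$$
s=\Big\lceil\frac{20N^2f}{\beta}\Big\rceil,\qquad
\ell=\Big\lceil\frac{(160N^2)^2R}{\alpha^2}\Big\rceil,\qquad q=10N^2f+s.\tag{9}
$$

Empty boxes are ignored throughout.

**Algorithm 2:** $\mathrm{Compress}(\mathcal X)$, for $\mathcal X$ on a box $B$

1. If $B$ is a fiber, store $\mathcal X$ exactly and return.
2. Set $S_0=\bigcup_{n=1}^N\mathrm{Search}(\mathcal X,n)$.
3. Let $\mathcal W_0$ be the T-HOSVD of $\Pi_{S_0}\mathcal X$ of rank $(10R,\dots,10R)$. Set $\mathcal G=\Pi_{S_0}(\mathcal X-\mathcal W_0)$.
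4. Form $S$ by adding to $S_0$ the $s$ active indices whose slices of $\mathcal G$ have the largest norms. If there are fewer than $s$ active indices, add all of them.
5. Let $\mathcal Z$ be the T-HOSVD of $\Pi_S\mathcal G$ of rank $(\ell,\dots,\ell)$. Store $\Pi_S(\mathcal W_0+\mathcal Z)$ in Tucker form.
6. Write $S=\{i_1,i_2,\dots\}$. For each $j$, apply Compress to the restriction of $\mathcal X$ to the box of entries that have index $i_j$ but none of $i_1,\dots,i_{j-1}$.

The stored pieces have disjoint supports, and their sum is the compressed tensor. We call steps 2–5 a *peeling*. A peeling replaces $\mathcal X$ by

$$
\mathcal X'=\mathcal X-\Pi_S\mathcal X+\Pi_S(\mathcal W_0+\mathcal Z).\tag{10}
$$

### 3.3 D-HOSVD

For $a<b$, the *shell* $(a,b]$ is $B_b\setminus B_a$. It is a disjoint union of $N$ boxes, obtained by classifying each entry by the first mode in which its index was created after append $a$. The following algorithm, which we call the *downdatable HOSVD* (D-HOSVD), merges shells as in a binary counter.

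**Algorithm 3:** D-HOSVD

- *Append number $t$.*
  1. Pad the new slice with zeros at the deleted indices.
  2. Split the slice recursively, halving one side at a time, until only fibers remain. Going back up this tree, apply Compress at each node to the sum of the results of its two children. The result represents the shell $(t-1,t]$.
  3. For $j=1,2,\dots$, as long as $2^j$ divides $t$, add the representations of the two halves of $(t-2^j,t]$. Replace them by the results of Compress on the $N$ boxes of this shell.
- *Deletion of index $i$.* Add $i$ to the list $F$.
- *Output.* Let $\hat{\mathcal H}$ be the sum of the stored pieces, and let $\hat{\mathcal A}$ be its restriction to the indices outside $F$. Return the ST-HOSVD of $\hat{\mathcal A}$.

**Property 1** *D-HOSVD stores*

$$
O\Big(\big(T+(R/\varepsilon^2)^{N-1}\big)\,\Gamma(f/\gamma,\varepsilon)\,\log^{3N}T\Big)
$$

*numbers.*

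*Proof* By Lemma 1, $|S|\le q$ in every peeling. A call of Compress therefore produces at most $q^j$ boxes at recursion depth $j$. Each level of the recursion reduces another deletable side to length one. Hence peelings occur only at depths $j\le d_1$, and fibers only at depths $j\le d_2$.

A peeling stores $O(T\ell+\ell^N)$ numbers and a fiber stores $O(T)$, including the index sets. At most $L+1$ shells are kept, one for each nonzero binary digit of $t$. The total is

$$
O\big(L\,[\,q^{d_1}(T\ell+\ell^N)+q^{d_2}T\,]\big).
$$

Now substitute $q=O(fL/\gamma)$ and $\ell=O(RL^2/\varepsilon^2)$. □

The storage does not depend on the magnitudes of the data. The running time does, through a condition number. Let $\chi\ge2$ be an upper bound on the ratios $\|\mathcal X\|^2/t_{10R}((\Pi_S\mathcal X)_{(n)})^2$ with nonzero denominator, over all calls of Search and all sets $S$.

**Property 2** *Count the SVD of an $a\times b$ matrix as $O(ab\min(a,b))$ operations. Then appending a padded slice with $J$ entries costs $(J+T)\,p$ operations, and an output costs $Tp$ operations. Here $p$ is bounded by a polynomial in $f$, $R$, $1/\varepsilon$, $\log T$ and $\log\chi$, whose degree depends on $N$.*

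*Proof* Every input of Compress, and also $\hat{\mathcal A}$, is a restriction of a sum of stored pieces. It therefore has an explicit Tucker form with ranks $r=O(L(q^{d_1}\ell+q^{d_2}))$. Weighting, masking and restriction act only on its factor matrices.

After QR decompositions of these matrices, the singular values and left singular vectors of an unfolding, and all slice norms, cost $O(Ir^2+r^{N+1})$ operations. Here $I$ is the sum of the side lengths. The same bound holds for the scores $\tau_i$, which are the squared slice norms of the tensor with unfolding $(\mathbf M\mathbf M^\top+\lambda\mathbf I)^{-1/2}\mathbf M$.

By (8), Search makes $O(\log\chi)$ passes. Each starts with $\Psi=O(r\log(R\chi))$, and so makes $O(fr\log(R\chi))$ moves. A call of Compress contains $O(q^{d_1})$ peelings, so its cost is $I$ times a polynomial of the stated kind.

Finally, on each of the $O(L)$ levels of the splitting tree, the side lengths sum to at most $NJ$. Step 3 of an append makes at most $NL$ further calls, each with $I\le T$. □

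### 3.4 Cost comparison

Table 1 compares the storage for sides of length about $I$, with fixed rank and accuracy.

**Table 1** Storage and supported operations

| Algorithm | Storage | Appends | Deletions | Error bound |
|---|---|---|---|---|
| Batch ST-HOSVD [18] | $O(I^N)$ | any mode | any | $\sqrt N\operatorname{opt}$ |
| iT-HOSVD, iST-HOSVD [20] | $O(I^{N-1})$ | one mode | none | a posteriori |
| Tucker sketch [17] | $O(I)$ | any mode | slice must be supplied again | $O(\operatorname{opt})$ in expectation |
| D-HOSVD, $d=1$ | $\tilde O(If)$ | any mode | $f$, in one mode | $(1+2\varepsilon)\sqrt N\operatorname{opt}$ |
| D-HOSVD, $d=N$ | $\tilde O(If^{N-1})$ | any mode | $f$, in any modes | $(1+2\varepsilon)\sqrt N\operatorname{opt}$ |

## 4 Approximation error analysis

The stored tensor can replace the current tensor in low-rank approximation, in the following sense.

**Theorem 1** *Run D-HOSVD in exact arithmetic, with $0<\varepsilon\le\gamma\le1$, on any sequence of operations as in Sect. 2.3. At any time, let $\mathcal Y$ have multilinear rank at most $(R_1,\dots,R_N)$ and satisfy $\|\hat{\mathcal A}-\mathcal Y\|^2\le\kappa\operatorname{opt}(\hat{\mathcal A})^2$, where $\kappa\ge1$. Then*

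$$
\|\mathcal A-\mathcal Y\|\le\Big(\varepsilon+\sqrt{1+(\kappa-1)(1+\gamma)^2}\Big)\operatorname{opt}(\mathcal A).
$$

Taking $\kappa=1$, or $\kappa=N$ by (2), gives the next result.

**Corollary 1** *For $\gamma=1$, a best approximation of $\hat{\mathcal A}$ approximates $\mathcal A$ with error at most $(1+\varepsilon)\operatorname{opt}(\mathcal A)$. For $\gamma=\varepsilon$, the T-HOSVD and the ST-HOSVD of $\hat{\mathcal A}$ approximate $\mathcal A$ with error at most $(1+2\varepsilon)\sqrt N\operatorname{opt}(\mathcal A)$.*

These bounds involve only the current tensor. The deleted slices may have arbitrary norms and ranks, and they may be chosen after inspecting the stored data. The first statement of Corollary 1 concerns the information retained, since computing best approximations is NP-hard in general [12]. The second covers the output of Algorithm 3.

For the proof, call $\mathcal X'$ a *summary* of $\mathcal X$ if

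$$
\|\Pi_F(\mathcal X-\mathcal X')\|_{[2R]}\le\alpha\,\|\Pi_F(\mathcal X-\mathcal W)\|,\tag{11}
$$

$$
\|\Pi_F(\mathcal X'-\mathcal W)\|\le(1+\beta)\,\|\Pi_F(\mathcal X-\mathcal W)\|\tag{12}
$$

for all $\mathcal W\in\mathbb M_R$ and all sets $F$ of at most $f$ indices of deletable modes. Inequality (11) says that low-rank tensors barely detect the error. Inequality (12) allows the compression to be repeated.

**Lemma 2** *The result (10) of a peeling is a summary of $\mathcal X$.*

*Proof* Fix $F$ and $\mathcal W$. If $F$ contains the only index of some side, then $\Pi_F=0$ and there is nothing to prove. Otherwise all indices of $F$ are active, and

$$
\nu:=\|\Pi_F(\mathcal X-\mathcal W)\|\ge\rho(\mathcal X).
$$

Put $g=\|\mathcal G\|$. Enlarging a set of masked slices does not increase the tail of an unfolding. Lemma 1 and the first inequality of (2) therefore give

$$
g^2\le20N\rho(\mathcal X)^2\le20N\nu^2.\tag{13}
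$$

Let $\mathcal G'=\Pi_S\mathcal G$ and $\mathcal E=\mathcal G'-\mathcal Z$, where $\mathcal Z=P_1\cdots P_N\mathcal G'$. Then

$$
\mathcal E=\sum_{n=1}^NP_1\cdots P_{n-1}(1-P_n)\mathcal G' .
$$

The mode-$n$ unfolding of the $n$th term has spectral norm at most $\sigma_{\ell+1}(\mathbf G'_{(n)})\le g/\sqrt\ell$. By (3),

$$
\|\mathcal E\|_{[r]}\le N\sqrt{r/\ell}\;g\qquad\text{for every } r.\tag{14}
$$

We have $\mathcal X-\mathcal X'=\Pi_S\mathcal E$. By (13), (14) and (9), the left side of (11) is at most $N\sqrt{40NR/\ell}\;\nu\le\alpha\nu$.

To prove (12), put $\Pi=\Pi_{F\cup S}$ and $\mathcal V=\Pi(\mathcal W_0-\mathcal W)\in\mathbb M_{11R}$. Then

$$
\Pi(\mathcal X-\mathcal W)=\Pi\mathcal G'+\mathcal V,\qquad
\Pi(\mathcal X'-\mathcal W)=\Pi\mathcal Z+\mathcal V .
$$

The first identity shows that $\|\mathcal V\|\le\nu+g$. The tensors $\mathcal X$ and $\mathcal X'$ agree on the slices in $S$, so

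$$
\|\Pi_F(\mathcal X'-\mathcal W)\|^2-\nu^2
=\|\Pi\mathcal Z\|^2-\|\Pi\mathcal G'\|^2-2\langle\mathcal E,\mathcal V\rangle.\tag{15}
$$

The squared norms of all slices of $\mathcal G$ sum to $Ng^2$. By step 4, each active slice outside $S$ has squared norm at most $Ng^2/s$. Since $\|\Pi\mathcal Z\|\le\|\mathcal G'\|$, it follows that

$$
\|\Pi\mathcal Z\|^2-\|\Pi\mathcal G'\|^2\le\|\mathcal G'\|^2-\|\Pi\mathcal G'\|^2\le\frac{fNg^2}{s}\le\beta\nu^2 .
$$

For $N\ge3$, (13) gives $g(\nu+g)\le23N\nu^2$. Hence, by (14),

$$
2|\langle\mathcal E,\mathcal V\rangle|\le2N\sqrt{11R/\ell}\;g(\nu+g)\le160N^2\sqrt{R/\ell}\;\nu^2\le\alpha\nu^2 .
$$

As $\alpha\le\beta$, the right side of (15) is at most $2\beta\nu^2$. This implies (12). □

**Lemma 3** *At any time there are tensors $\mathcal H=\mathcal H^0,\mathcal H^1,\dots,\mathcal H^m=\hat{\mathcal H}$, each of which is a summary of its predecessor.*

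*Proof* Suppose that a tensor is peeled on several disjoint boxes and left unchanged elsewhere. Apply Lemma 2 on each box, with the restrictions of $F$ and $\mathcal W$. Squaring and adding gives (12) for the whole tensor, and (4) gives (11). It therefore suffices to arrange all peelings performed so far into $m$ rounds, each acting on disjoint boxes.

Group the calls of Compress made directly by Algorithm 3 into stages. First come the calls within slices, ordered by decreasing depth in the splitting trees. They form at most $(N-1)L$ stages. Then come the calls on shells of length $2,4,8,\dots$, which form at most $L$ stages.

The boxes within one stage are disjoint. Whenever the boxes of two calls overlap, the order of their stages is the order in which they were executed. The regrouping thus leaves the input of every call unchanged.

Divide each stage into rounds according to the recursion depth in Algorithm 2. There are at most $N-1$ such rounds, and the boxes in each are disjoint. By (10), a peeling does not alter the entries passed to its recursive calls. We obtain at most $NL(N-1)\le m$ rounds, and add empty rounds if necessary. □

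*Proof of Theorem 1* Let $F$ be the set of deleted indices. Extend all tensors with zeros, so that $\mathcal A=\Pi_F\mathcal H$ and $\hat{\mathcal A}=\Pi_F\hat{\mathcal H}$. Let $\mathcal W$ be a best approximation of $\mathcal A$, and put $\omega=\operatorname{opt}(\mathcal A)$.

We have $(1+\beta)^m\le\exp(\gamma/2)\le1+\gamma\le2$. Lemma 3 and (12) give $\|\Pi_F(\mathcal H^j-\mathcal W)\|\le(1+\gamma)\omega$ for all $j\le m$. Summing (11) over the rounds, we obtain

$$
\|\hat{\mathcal A}-\mathcal W\|\le(1+\gamma)\omega,\qquad
\mu:=\|\mathcal A-\hat{\mathcal A}\|_{[2R]}\le2m\alpha\omega=\frac{\varepsilon\omega}{2}.\tag{16}
$$

Let $y=\|\mathcal A-\mathcal Y\|$. Expanding both squares about $\hat{\mathcal A}$ gives

$$
y^2-\omega^2=\|\hat{\mathcal A}-\mathcal Y\|^2-\|\hat{\mathcal A}-\mathcal W\|^2+2\langle\mathcal A-\hat{\mathcal A},\mathcal W-\mathcal Y\rangle .
$$

Here $\|\hat{\mathcal A}-\mathcal Y\|^2\le\kappa\|\hat{\mathcal A}-\mathcal W\|^2$. Also, $\mathcal W-\mathcal Y$ lies in $\mathbb M_{2R}$ and has norm at most $y+\omega$. With $K=(\kappa-1)(1+\gamma)^2$, it follows that

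$$
y^2-\omega^2\le K\omega^2+2\mu(y+\omega),
$$

or equivalently $(y-\mu)^2\le(\omega+\mu)^2+K\omega^2$. Hence $y\le2\mu+\sqrt{1+K}\,\omega$, and (16) completes the proof. □

## 5 Lower bounds on the storage

An algorithm may now compute without restriction, but it retains only a bounded number of bits between operations. Its output has multilinear rank at most $(R,\dots,R)$.

**Theorem 2** *There is a constant $C$, depending only on $N$, such that the following hold for $0<\varepsilon\le1$ and $T\ge C(f+R/\varepsilon^2)$.*

*(a) Suppose that a possibly randomized algorithm returns $\mathcal A$ with probability at least $2/3$ for every fixed sequence of operations ending with $\operatorname{opt}(\mathcal A)=0$. Then it needs $\Omega(T\,\Gamma(f,1))$ bits.*

*(b) A deterministic algorithm whose error is always at most $(1+\varepsilon)\operatorname{opt}(\mathcal A)$ needs $\Omega(T\,\Gamma(f,\varepsilon))$ bits.*

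Part (a) applies to every finite error ratio. For part (b) we need many nearly orthogonal subspaces. Packings of this kind are also used in [9, Sect. 4].

**Lemma 4** *If $I\ge144k$, there is a family of $\exp(\Omega(Ik))$ orthogonal projectors of rank $k$ on $\mathbb R^I$ such that $\operatorname{tr}(\mathbf P\mathbf P')\le k/32$ for distinct members.*

*Proof* We use concentration on $SO(I)$ [15, Theorem 5.17]. A function that is 1-Lipschitz in the Frobenius norm exceeds its mean by $u$ with probability at most $\exp(-cIu^2)$, where $c>0$ is absolute.

Fix projectors $\mathbf P,\mathbf P_0$ of rank $k$, and let $\mathbf P'=\mathbf O\mathbf P_0\mathbf O^\top$ with $\mathbf O$ Haar distributed. The function $\|\mathbf P\mathbf O\mathbf P_0\|=\sqrt{\operatorname{tr}(\mathbf P\mathbf P')}$ is 1-Lipschitz. Its second moment is $k^2/I$, so its mean is at most $\sqrt k/12$. Thus $\operatorname{tr}(\mathbf P\mathbf P')>k/32$ has probability at most $\exp(-cIk/144)$.

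For a maximal family, these events cover all projectors $\mathbf P'$. Such a family therefore has at least $\exp(cIk/144)$ members. □

**Lemma 5** *Let $\varepsilon\le1/240$, $a=\lfloor1/(120\varepsilon)\rfloor$ and $k=Ra^2$. Let $\mathbf P,\mathbf P'$ be orthogonal projectors of rank $k$ with $\operatorname{tr}(\mathbf P\mathbf P')\le k/32$. One can append the same $2R$ columns and $2R$ rows to both, so that no matrix of rank at most $R$ is $(1+\varepsilon)$-optimal for both results.*

*Proof* We have $a\ge2$. On the range of $\mathbf P$, at least $k/2\ge R$ eigenvalues of $\mathbf P\mathbf P'\mathbf P$ are at most $1/16$. Hence there is a matrix $\mathbf U$ with $R$ orthonormal columns such that $\mathbf P\mathbf U=\mathbf U$ and $\|\mathbf P'\mathbf U\|_2\le1/4$. For $\mathbf Q\in\{\mathbf P,\mathbf P'\}$, define

$$
\mathbf B(\mathbf Q)=\begin{bmatrix}\mathbf Q&a\mathbf U\\ a\mathbf U^\top&\mathbf 0\end{bmatrix},\qquad
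\mathbf A(\mathbf Q)=\begin{bmatrix}\mathbf B(\mathbf Q)&\mathbf 0\\ \mathbf 0&(a+\frac14)\mathbf I_R\end{bmatrix}.
$$

The matrix $\mathbf B(\mathbf P)$ has the eigenvalues $(1\pm\sqrt{1+4a^2})/2$, each $R$ times. Its other eigenvalues are 0 or 1. So $R$ of its singular values are at least $a+\frac12$, and the rest are at most $a$.

At a unit vector $(\mathbf U\mathbf x+\mathbf z,\mathbf y)$ with $\mathbf U^\top\mathbf z=\mathbf 0$, the quadratic form of $\mathbf B(\mathbf P')$ equals $\|\mathbf P'(\mathbf U\mathbf x+\mathbf z)\|^2+2a\,\mathbf x^\top\mathbf y$. This is at least $-a$ and at most

$$
\tfrac18\|\mathbf x\|^2+2\|\mathbf z\|^2+a(\|\mathbf x\|^2+\|\mathbf y\|^2)\le a+\tfrac18 .
$$

Consequently, both matrices $\mathbf A(\mathbf Q)$ satisfy $\sigma_R^2-\sigma_{R+1}^2\ge a/4$. Their dominant $R$-dimensional singular subspaces lie in different diagonal blocks, and so are orthogonal. Denote the projectors onto these subspaces by $\mathbf D_{\mathbf Q}$.

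Let $\mathbf Y$ have rank at most $R$, and let $\mathbf K$ project orthogonally onto an $R$-dimensional space containing its columns. For one of the two choices of $\mathbf Q$, we have $\operatorname{tr}(\mathbf K\mathbf D_{\mathbf Q})\le R/2$. Write $\mathbf A=\mathbf A(\mathbf Q)$ for this choice. Expanding the trace in an eigenbasis of $\mathbf A$ gives

$$
\begin{aligned}
\|\mathbf A-\mathbf Y\|^2&\ge\|\mathbf A\|^2-\operatorname{tr}(\mathbf K\mathbf A^2)\\
&\ge t_R(\mathbf A)^2+(\sigma_R^2-\sigma_{R+1}^2)\big(R-\operatorname{tr}(\mathbf K\mathbf D_{\mathbf Q})\big)\\
&\ge t_R(\mathbf A)^2+Ra/8 .
\end{aligned}
$$

Finally, $0<t_R(\mathbf A)^2\le\|\mathbf A\|^2\le5Ra^2$. The squared error ratio is therefore at least $1+1/(40a)\ge1+3\varepsilon>(1+\varepsilon)^2$. □

*Proof of Theorem 2* We may assume that the last $d$ modes are the deletable ones. Put $I=\lfloor T/4\rfloor$ and $h=\lfloor f/N\rfloor+1\ge f/N$. Reducing up to $N$ sides of length $h$ to one index each takes at most $f$ deletions. Sides not specified below have length one. If $C$ is large enough, every construction uses at most $T$ appends.

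(a) Take a tensor of independent random signs whose first side has length $I$ and whose last $d_2$ sides have length $h$. Deletions can isolate any mode-1 fiber. That fiber has $\operatorname{opt}=0$, so it is returned exactly with probability at least $2/3$.

Each sign can therefore be predicted, with probability at least $2/3$, from the state before the deletions. By Fano's inequality, its mutual information with this state, given the random bits of the algorithm, is at least $1-H_2(1/3)>0$. Here $H_2$ is the binary entropy. Since the signs are independent, the entropy of the state is at least the sum of these informations. This gives $\Omega(Ih^{d_2})$ bits.

Next, let the first two sides have lengths $I$ and $R$, and let the last $d_1$ sides have length $h$. Deletions can isolate any of $h^{d_1}$ sign matrices of size $I\times R$, each with $\operatorname{opt}=0$. The same argument gives $\Omega(IRh^{d_1})$ bits. The two bounds together prove (a).

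(b) For $\varepsilon>1/240$, the claim follows from (a). Otherwise, take $k$ from Lemma 5. For large $C$ we have $I\ge144k$, so Lemma 4 applies. Consider the tensors whose first two sides have length $I$, whose last $d_1$ sides have length $h$, and whose $h^{d_1}$ matrix sections all belong to the family of Lemma 4. There are $\exp(\Omega(Ikh^{d_1}))$ such tensors.

Suppose that two of them lead to the same state. They differ in some section, where they equal $\mathbf P$ and $\mathbf P'$. Isolate this section by deletions, and then append the columns and rows of Lemma 5. The algorithm returns the same answer in both cases, which contradicts that lemma.

All the states are therefore distinct, and $\Omega(Ikh^{d_1})=\Omega(Tf^{d_1}R/\varepsilon^2)$ bits are needed. The remaining term of (1) comes from (a). □

*Remark 1* For any fixed error ratio $K$, the bound $\Omega(Tf^{d_2})$ persists when only the oldest slices of a mode may be deleted. In the first construction, multiply the fiber at position $(i_1,\dots,i_{d_2})$ by $\eta^{i_1+\dots+i_{d_2}}$, where $0<\eta<1/(K\sqrt{Ih^{d_2}})$. Delete all indices older than those of a given fiber, and let $w$ be the multiplier of that fiber. Then $K\operatorname{opt}(\mathcal A)<w$, so the output still reveals its signs. This variant needs entries of widely different magnitudes.

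## 6 Conclusions and future work

A truncated HOSVD can be updated and downdated along all modes, from compressed data alone, with essentially the batch quasi-optimality factor. For fixed order, rank and accuracy, and $T/f$ large enough, the storage needed for $f$ deletions is of order $Tf^{N-1}$, up to logarithmic factors and the word length. If deletions are confined to one mode, as in the setting of [20], it is of order $Tf$.

The upper bounds count real numbers in exact arithmetic, while the lower bounds count bits. The constants in (9) were chosen to keep the proofs short and are too large for practical use, and we report no numerical experiments. It remains to find practical parameters and to analyze rounding errors. It is also open whether the logarithmic factors can be removed, and what the optimal storage is when $T<(R/\varepsilon^2)^{N-1}$, where the cores dominate our bound.
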